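# Which law-invariant risk limits guarantee existence and uniqueness of equilibrium?

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article studies complete-market exchange economies in which finitely many expected utility maximizers with common beliefs may face a risk limit that their endowments strictly satisfy. We classify all law-invariant monetary risk measures by their effect on equilibrium. First, an equilibrium exists in every economy with finitely valued endowments if and only if the risk measure is convex. Second, every such economy with relative risk aversion at most one has exactly one equilibrium if and only if the risk measure is the worst-case loss. For every other convex measure, including expected shortfall and the Wang risk measure, there is an economy whose unique unregulated equilibrium strictly satisfies the limit, yet the limit creates further equilibria with larger worst-case losses. Finally, if the aggregate endowment has a continuous distribution with interval support, value-at-risk limits can remove equilibria but never produce a new one, whatever the number of agents.

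**KEYWORDS**

expected shortfall, general equilibrium, multiple equilibria, regulatory capital arbitrage, risk measure, weighted value-at-risk

## 1 | INTRODUCTION

The choice of a regulatory risk measure is usually argued on one of two grounds. The first is axiomatic. Artzner, Delbaen, Eber, and Heath (1999) reject value-at-risk (VaR) because it can penalize diversification, while Kou, Peng, and Heyde (2013) and Mao and Wang (2020) propose classes of measures that need not be convex. The second is behavioral. Basak and Shapiro (2001) show that a VaR limit can increase an investor's losses in the worst states. Wei (2018) studies this "regulatory capital arbitrage" across the weighted VaR (WVaR) family. With a lognormal pricing kernel, it occurs under expected shortfall (ES) but not under suitable Wang and beta measures.

Wei takes prices as given and closes by asking what happens when they respond. A prior question is whether a regulated market has an equilibrium at all, and whether it has only one. We determine which law-invariant monetary risk measures guarantee these properties. Throughout, markets are complete, beliefs are common, and each endowment strictly satisfies its owner's limit. There are three cases.

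1. If the measure is not convex, then an economy of two logarithmic investors, one of them regulated, has no equilibrium for an open set of endowments.
2. If the measure is convex but is not the worst-case loss, then every economy with finitely valued endowments has an equilibrium. However, some three-agent economies with relative risk aversion at most one have at least three. One is the unique unregulated equilibrium, at which the limit is slack. In the other two, the limit binds, the regulated agent is better off, and its worst outcome is lower.
3. If the measure is the worst-case loss, then every economy with relative risk aversion at most one, and with endowments bounded above and away from zero, has exactly one equilibrium.

Thus convexity can be derived from market clearing. Moreover, no measure that is sensitive to the size of probabilities preserves the classical existence and uniqueness theorem (Dana, 1993; Karatzas, Lehoczky, & Shreve, 1990).

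Our paper contributes to the literature on equilibrium under risk constraints. Basak and Shapiro (2001), Leippold, Trojani, and Vanini (2006), and Wei (2021) analyze particular economies with VaR or ES limits. Daníelsson and Zigrand (2008) give a model in which risk regulation can prevent market clearing. Basak, Cass, Licari, and Pavlova (2008) and Hugonnier (2012) obtain multiple equilibria from particular portfolio constraints. In risk sharing, Embrechts, Liu, Mao, and Wang (2020) find nonexistence when VaR is the agents' objective, and Blier-Wong and Lauzier (2026) identify constraints that preserve comonotonicity of efficient allocations. To our knowledge, there is no earlier characterization of risk measures by existence or uniqueness of equilibrium. In form, ours resembles the maximal domain theorem of Gul and Stacchetti (1999).

The positive statements above adapt standard arguments. Our main contribution is the two converses, which must work for an arbitrary risk measure. For the first, we prove a version of Motzkin's (1935) nearest-point theorem with the geometric mean in place of distance. We then place the endowment near an efficient allocation, an idea related to Maskin and Roberts (2008). For the second, we show that a regulated agent acts locally like a linear production technology. Kehoe (1985) observed that production can create multiple equilibria despite gross substitutability, because aggregate demand can violate the weak axiom of revealed preference. We construct such a violation, under common beliefs, at the prices singled out by the risk measure.

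We comment briefly on the setting. As in Wei (2018), the limit is imposed once, on terminal wealth. The economies in the first two cases are built for the given measure and are not calibrated. For VaR, we also prove a result that needs no special construction and holds for any number of agents.

Section 2 introduces risk measures and Section 3 the model. Section 4 states the classification, and Section 5 applies it to WVaR and VaR. Section 6 concludes. Appendix A collects facts about individual optimality, and Appendix B contains the remaining proofs.

## 2 | RISK MEASURES

Let $(\Omega,\mathcal F,\mathbb P)$ be an atomless probability space and $LB$ the set of finite random variables that are bounded below. In this paper, a *risk measure* is a map $\rho:LB\to[-\infty,\infty)$ with $\rho(0)=0$ and the following properties.

- **A1** *Monotonicity*: $\rho(X)\ge\rho(Y)$ if $X\le Y$.
- **A2** *Translation invariance*: $\rho(X+a)=\rho(X)-a$ for $a\in\mathbb R$.
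- **A3** *Law invariance*: $\rho(X)$ depends only on the distribution of $X$.
- **A4** *Truncation continuity*: $\rho(X)=\lim_{L\to\infty}\rho(X\wedge L)$.

A4 only specifies how $\rho$ is extended beyond $L^\infty$. By A1 and A2, $\rho$ is finite and 1-Lipschitz on $L^\infty$.

We call $\rho$ *convex* if it is convex on $L^\infty$. It has the *Lebesgue property* if $\rho(X_\nu)\to\rho(X)$ whenever a uniformly bounded sequence $X_\nu$ converges to $X$ in probability. A convex risk measure satisfies

$$\rho(\mathbb E[X\mid\mathcal G])\le\rho(X)\tag{2.1}$$

for every $X\in L^\infty$ and every sub-$\sigma$-field $\mathcal G$ (Föllmer & Schied, 2016, Section 4.5; Svindland, 2010). By A1 and A4, (2.1) extends to all $X\ge0$ with finite conditional expectation.

Let $G_X$ be the right-continuous quantile function of $X$, with $G_X(1):=G_X(1-)$. The WVaR of He, Jin, and Zhou (2015) is

$$\rho_\Phi(X)=-\int_{[0,1]}G_X(z)\,\Phi(dz),$$

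where $\Phi$ is a probability measure. It is convex exactly when $z\mapsto\Phi([0,z])$ is concave on $[0,1]$ (Föllmer & Schied, 2016, Sections 4.6–4.7). It has the Lebesgue property when $\Phi$ has a density. The point mass at $\alpha\in(0,1)$ gives $\mathrm{VaR}_\alpha$, and the uniform distribution on $[0,\alpha]$ gives $\mathrm{ES}_\alpha$. The point mass at $0$ gives the *worst-case loss*

$$\rho_{\rm wc}(X)=-\operatorname{ess\,inf}X.$$

## 3 | MODEL

### 3.1 | Market and agents

There are finitely many agents. Agent $i$ has a random endowment $e_i>0$, and $D:=\sum_i e_i$. Its utility $u_i$ is twice continuously differentiable on $(0,\infty)$, with

$$u_i'>0>u_i'',\qquad u_i'(0+)=\infty,\qquad u_i'(\infty)=0.$$

Set $u_i(0):=u_i(0+)$ and $I_i:=(u_i')^{-1}$. Expected utility is $-\infty$ if the negative part is not integrable.

A *payoff* is a finite nonnegative random variable. All payoffs are traded, so agents can always buy lotteries. This is the usual static form of a complete continuous-time market.

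### 3.2 | Equilibrium with risk limits

A *regulated* agent has a risk measure $\rho_i$ and a level $k_i\in\mathbb R$. A payoff $X$ is *acceptable* for this agent if $\rho_i(X)\le-k_i$. For an unregulated agent, every payoff is acceptable.

**Assumption 3.1.** *Every regulated agent satisfies $\rho_i(e_i)<-k_i$.*

Hence nobody is forced to trade, and the limits are feasible at all prices.

**Definition 3.2.** *An equilibrium consists of a pricing kernel $\xi>0$ with $\mathbb E[\xi(1+D)]<\infty$ and payoffs $X_i$ with $\sum_iX_i=D$, such that each $X_i$ has finite expected utility and solves*

$$\max_X\ \mathbb E[u_i(X)]\quad\text{subject to}\quad\mathbb E[\xi X]\le\mathbb E[\xi e_i],\quad X\text{ acceptable}.\tag{3.1}$$

*Proportional kernels are identified.*

A *$\rho$-economy* is one in which every regulated agent uses $\rho$. An economy is *bounded* if all endowments are bounded above and away from zero. It is *simple* if they take finitely many values.

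### 3.3 | Benchmark economy

The *benchmark economy* is obtained by removing all limits. We say that an economy is *GS* (gross substitutes) if

$$-xu_i''(x)/u_i'(x)\le1\quad\text{for all }i\text{ and }x>0.$$

Equivalently, each $yI_i(y)$ is nonincreasing in $y$. This is the standard condition for uniqueness of the benchmark equilibrium.

## 4 | SOLUTION

**Theorem 4.1.** *Let $\rho$ be a risk measure.*

1. *Every simple $\rho$-economy has an equilibrium if and only if $\rho$ is convex. If $\rho$ has the Lebesgue property, "simple" can be replaced by "bounded."*
2. *Every bounded GS $\rho$-economy has exactly one equilibrium if and only if $\rho=\rho_{\rm wc}$. The same holds with "simple" in place of "bounded."*

The theorem follows by combining the four results below. When only one agent is regulated, we call it the *bank* and the others *investors*.

### 4.1 | Existence

**Proposition 4.2.** *Suppose that all $\rho_i$ are convex. An equilibrium exists if the economy is simple. It also exists if the economy is bounded and each $\rho_i$ either has the Lebesgue property or equals $\rho_{\rm wc}$.*

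**Theorem 4.3.** *Let $\rho$ be a risk measure that is not convex. Consider a bank with any utility function and one logarithmic investor. There are a level $k$ and a nonempty open set of endowment pairs in $L^\infty\times L^\infty$, each defining a bounded $\rho$-economy, for which no equilibrium exists.*

Being open, this set contains simple economies as well as economies in which $D$ has a continuous distribution.

### 4.2 | Uniqueness

**Proposition 4.4.** *A GS $\rho_{\rm wc}$-economy has at most one equilibrium. In particular, so does a GS benchmark economy.*

**Theorem 4.5.** *Let $\rho\ne\rho_{\rm wc}$ be a convex risk measure and let $M>1$. There is a GS $\rho$-economy with a bank, two investors, and endowments that are constant on each of four events, with the following properties.*

1. *The benchmark economy has a unique equilibrium, with kernel $\xi^0$ and bank payoff $X^0$. It satisfies the limit strictly and is therefore also an equilibrium under regulation.*
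2. *There are two further equilibria. In each, the bank's payoff $X$ satisfies the limit with equality and gives it higher expected utility than $X^0$, while*
$$\operatorname{ess\,inf}X<\operatorname{ess\,inf}X^0.$$
3. *In one of these, the kernel satisfies $\max(\xi/\xi^0)>M\min(\xi/\xi^0)$.*

*These properties persist under small changes in the values of the endowments on the four events.*

The additional equilibria are self-fulfilling. If the limit binds, its shadow price enters the pricing kernel. This redistributes wealth between the investors, whose new trades use up the bank's spare risk capacity, so that the limit does bind.

## 5 | PROPERTIES

### 5.1 | Weighted VaR and regulatory capital arbitrage

Theorem 4.1 divides the WVaR family as follows.

| Weight $\Phi$ | Examples | Simple GS economies |
|---|---|---|
| $\Phi([0,\cdot])$ not concave | VaR; beta measures with $a>1$ or $b<1$ | Equilibrium can fail to exist |
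| $\Phi([0,\cdot])$ concave, $\Phi(\{0\})<1$ | ES; all spectral measures, including concave Wang and beta measures | Equilibrium exists but need not be unique |
| $\Phi(\{0\})=1$ | Portfolio insurance with a fixed floor | Exactly one equilibrium |

We also obtain an equilibrium counterpart of regulatory capital arbitrage.

**Corollary 5.1.** *Among convex risk measures, $\rho_{\rm wc}$ is the only one with the following property: in every equilibrium of every bounded GS $\rho$-economy with one bank, the bank's worst outcome is at least its benchmark worst outcome.*

*Proof.* Theorem 4.5 excludes the other measures. Under $\rho_{\rm wc}$, either the benchmark payoff is acceptable, in which case the benchmark is the unique equilibrium, or its worst outcome is below the floor. □

This does not contradict Wei's (2018) positive result for the Wang measure, which assumes a lognormal kernel. Our construction is guided by his *risk reduction per cost*, the ratio of a state's risk weight to its price. We arrange for this ratio to be smallest in the bank's worst state.

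### 5.2 | VaR with any number of agents

Theorem 4.3 uses only two agents. For VaR, adding agents does not restore exact market clearing.

**Theorem 5.2.** *Suppose that $D$ has a continuous distribution whose support is an interval, possibly unbounded. Suppose that each $\rho_i$ is either convex or equal to $\mathrm{VaR}_{\alpha_i}$ for some $\alpha_i\in(0,1)$. Then, in any equilibrium, every VaR-regulated agent holds its unconstrained optimum.*

*In particular, if all limits are VaR limits, the equilibria are exactly the benchmark equilibria that satisfy them.*

**Example 5.3.** Let $D$ be uniform on $[2,6]$. A logarithmic bank owns $1$ and a logarithmic investor owns $D-1$. The bank's benchmark payoff is $\mathbb E[1/D]\,D=(\ln3)D/4$, whose 1% quantile is about $0.56$. Under the limit $\mathrm{VaR}_{0.01}(X)\le-0.6$, neither this economy nor any finite replica has an equilibrium. Under the stricter limit $\mathrm{ES}_{0.01}(X)\le-0.6$, each of them has one.

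In the equilibrium of Basak and Shapiro (2001), the VaR horizon precedes the end of the economy. Aggregate wealth at that horizon is endogenous, so Theorem 5.2 does not apply to their model.

## 6 | CONCLUSIONS

We have classified law-invariant risk limits in complete-market exchange economies whose endowments strictly satisfy them. Convexity is exactly what guarantees an equilibrium in all simple economies. Only a fixed floor guarantees both existence and uniqueness in all simple GS economies. Under any other convex measure, a limit that is violated neither before nor after unregulated trade can still create equilibria with very different prices and larger worst-case losses.

Our results do not say how often multiplicity occurs in calibrated models. Finding restrictions on endowments that restore uniqueness under ES remains open.

## APPENDIX A: INDIVIDUAL OPTIMALITY

Adding a positive constant preserves acceptability, so budget constraints bind in equilibrium. We need three further standard facts. The first goes back to Dybvig (1988).

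**Lemma A.1.** *In equilibrium, each $X_i$ is anticomonotonic with $\xi$. That is,*
$$(X_i(\omega)-X_i(\omega'))(\xi(\omega)-\xi(\omega'))\le0\quad\text{for almost every pair }(\omega,\omega').$$

*Proof.* Otherwise, there are numbers $a,b$ and events $B,B'$ of equal positive probability such that $X_i>a$ and $\xi>b$ on $B$, while $X_i<a$ and $\xi<b$ on $B'$. We may take $X_i$ and $\xi$ to be bounded on both events.

Since the space is atomless, we can form a payoff $Y$ by exchanging the conditional distributions of $X_i$ on $B$ and $B'$. Then $Y$ has the law of $X_i$, and
$$\mathbb E[\xi(X_i-Y)]=\mathbb E[(\xi-b)(X_i-Y)]>0.$$
Adding a small constant to $Y$ contradicts optimality. □

**Lemma A.2.** *Let $b\ge0$ be a random variable. Suppose that $X\ge b$ has finite cost and finite expected utility, and maximizes $\mathbb E[u(Y)]$ over $Y\ge b$ with $\mathbb E[\xi Y]\le\mathbb E[\xi X]$. Then $X=b\vee I(\lambda\xi)$ for some $\lambda\in(0,\infty]$, where $I=(u')^{-1}$ and $I(\infty)=0$.*

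*Proof.* If $X=b$, take $\lambda=\infty$. Otherwise, let $\lambda$ be the essential infimum of $u'(X)/\xi$ on $\{X>b\}$.

Suppose that this ratio exceeds some $\lambda'>\lambda$ on an event of positive probability. Choose another such event on which the ratio is bounded above by a number below $\lambda'$ and $X-b$ is bounded away from zero. A small transfer of spending from the second event to the first raises expected utility. Hence $u'(X)\le\lambda\xi$, with equality on $\{X>b\}$. □

Given a finite partition $\Omega_1,\dots,\Omega_d$ with probabilities $p_j>0$, we identify random variables that are constant on its cells with vectors in $\mathbb R^d$.

**Lemma A.3.** *Let $\xi\in\mathbb R^d$ be strictly positive, and let the agent be unregulated or have a convex risk measure. A payoff that solves (3.1) within $\mathbb R^d$ solves it among all payoffs.*

*Proof.* An affordable payoff is integrable. Conditioning it on the partition preserves its cost, preserves acceptability by (2.1), and does not lower expected utility. □

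## APPENDIX B: PROOFS

### B.1 Proof of Proposition 4.2

*Simple economies.* Choose a finite partition on which the endowments are constant. Each agent's acceptable payoffs form a closed convex subset of $\mathbb R^d_+$ that contains $e_i-\delta$ for small $\delta>0$. The function $\exp\mathbb E[u_i(\cdot)]$ is continuous, nonsatiated, and semistrictly quasiconcave on this set.

Under these conditions, Theorem I of Arrow and Debreu (1954) gives an equilibrium with free disposal. Monotonicity makes prices strictly positive, so markets clear exactly. Lemma A.3 completes this case.

*Bounded economies.* We approximate in the manner of Bewley (1972). Choose simple $e_i^\nu$ with $e_i\le e_i^\nu\le e_i+1/\nu$. Let $D^\nu$ be their sum, and let $(\xi^\nu,(X_i^\nu))$ be the equilibria just obtained, with $\mathbb E\xi^\nu=1$.

By (2.1) and strict concavity, $X_i^\nu=\mathbb E[X_i^\nu\mid\xi^\nu]$. By Lemma A.1, each $X_i^\nu$ is then a nonincreasing function of $\xi^\nu$, and hence a 1-Lipschitz function of $D^\nu$. The Arzelà–Ascoli theorem gives a subsequence along which $X_i^\nu\to X_i$ uniformly. The limits are acceptable and sum to $D$. Fatou's lemma gives

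$$\mathbb E[u_i(X_i)]\ge\limsup_\nu\mathbb E[u_i(X_i^\nu)]\ge\mathbb E[u_i(e_i)]>-\infty.\tag{B.1}$$

We claim that $(\xi^\nu)$ is uniformly integrable. Set $b_i=k_i\vee0$ if $\rho_i=\rho_{\rm wc}$, and $b_i=0$ for all other agents. Then $D-\sum_ib_i$ is bounded away from zero.

Let $\mathbb P(B_\nu)\to0$ and $\delta>0$. For large $\nu$, the payoff $X_i^\nu\mathbf 1_{B_\nu^c}+b_i\mathbf 1_{B_\nu}+\delta$ is acceptable. Its expected utility tends to $\mathbb E[u_i(X_i+\delta)]$, so by (B.1) it is eventually better than $X_i^\nu$. It must therefore cost more:
$$\mathbb E[\xi^\nu(X_i^\nu-b_i)\mathbf 1_{B_\nu}]<\delta.$$
Summing over $i$ shows that $\mathbb E[\xi^\nu\mathbf 1_{B_\nu}]\to0$, which proves the claim.

Along a further subsequence, $\xi^\nu\to\xi$ weakly in $L^1$. Then $\xi\ge0$, $\mathbb E\xi=1$, and $\mathbb E[\xi X_i]=\mathbb E[\xi e_i]$.

Suppose that $Y$ is feasible in (3.1) and better than $X_i$. Take $\delta>0$ such that $e_i-\delta$ is strictly acceptable and bounded away from zero. For small $\theta>0$ and then large $L$, the bounded payoff
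$$(1-\theta)(Y\wedge L)+\theta(e_i-\delta)$$
is acceptable, better than $X_i$, and strictly cheaper than $e_i$ at $\xi$. By (B.1), this contradicts the optimality of $X_i^\nu$ for large $\nu$. Thus each $X_i$ is optimal, which also forces $\xi>0$. □

### B.2 Proof of Theorem 4.3

Since $\rho$ is Lipschitz, it fails to be convex on the space $\mathbb R^d$ of some finite partition. Take two vectors that witness this failure. By A2, we can translate them so that they are nonnegative and have the same risk $-k$. Then

$$\mathcal A:=\{Y\in\mathbb R^d_+:\rho(Y)\le-k\}$$

is closed, satisfies $\mathcal A+\mathbb R^d_+\subset\mathcal A$, and is not convex.

Let $g(W):=\prod_jW_j^{p_j}=\exp\mathbb E[\ln W]$ on $\mathbb R^d_+$. This function is continuous, concave, and homogeneous of degree one. Hence $g(V+W)\ge g(V)+g(W)$. For strictly positive vectors, equality requires that they be proportional.

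On the open set $\mathcal O:=\mathcal A+(0,\infty)^d$, define

$$F(D):=\max\{g(D-Y):Y\in\mathcal A,\ Y\le D\}>0.\tag{B.2}$$

**Lemma B.1.** *For some $D\in\mathcal O$, problem (B.2) has two distinct maximizers.*

*Proof.* Suppose that the maximizer $X(D)$ is always unique, and put $W(D):=D-X(D)$, a strictly positive vector.

If $D_\nu\to D$, then $g(D_\nu-X(D_\nu))\ge g(D_\nu-X(D))$ for large $\nu$. Every limit point of $X(D_\nu)$ is thus a maximizer at $D$, so $X(\cdot)$ is continuous. For $D'$ near $D$,

$$g(D'-X(D))-g(D-X(D))\le F(D')-F(D)\le g(D'-X(D'))-g(D-X(D')).$$

Therefore $F$ is differentiable, with $\nabla F(D)=\nabla g(W(D))$.

Fix $D\in\mathcal O$ and write $X=X(D)$ and $W=W(D)$. By Peano's theorem, there is a solution of
$$\dot D_t=W(D_t),\qquad D_0=D.$$
It exists for all $t\ge0$, because $D\le D_t\le e^tD$ keeps it in a compact subset of $\mathcal O$ on bounded time intervals. Euler's identity gives $\frac{d}{dt}F(D_t)=g(\dot D_t)$. By superadditivity,

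$$F(D_t)=g(W)+\int_0^tg(\dot D_s)\,ds\le g(W+D_t-D)=g(D_t-X).$$

Thus $X(D_t)=X$ for all $t$, and so $D_t=X+e^tW$.

Any $Y\in\mathcal A$ is feasible at $D_t$ for large $t$, which gives $g(W+e^{-t}(X-Y))\le g(W)$. Expanding as $t\to\infty$ yields

$$\mathbb E[(Y-X)/W]\ge0.\tag{B.3}$$

By linearity, (B.3) holds on the convex hull of $\mathcal A$.

Take $T$ in this convex hull but not in $\mathcal A$. Let $c>0$ be the smallest constant with $T+c\in\mathcal A$, and let $0<\varepsilon<c\min_jp_j$. Apply (B.3) with $D=T+c+\varepsilon$ and $Y=T$. Since $T-X=W-c-\varepsilon$, we obtain $(c+\varepsilon)\mathbb E[1/W]\le1$. Hence $W_j\ge cp_j>\varepsilon$ for all $j$.

The vector $X\in\mathcal A$ is then strictly below $T+c$ in every coordinate. This contradicts the minimality of $c$. □

Let $X\ne X'$ be maximizers at such a $D$. Label them so that the bank's utility $u$ satisfies $\mathbb E[u(X')]\ge\mathbb E[u(X)]$, where $-\infty$ is allowed. Put $W=D-X$.

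The ratio $(D-X')/W$ has geometric mean one and is not identically one, so its expectation exceeds one. We can therefore fix $\eta>0$ with

$$\mathbb E[(X'+\eta-X)/W]<0.\tag{B.4}$$

At $D^*:=X+W/2$, the only maximizer of (B.2) is $X$. Indeed, if $Y$ is feasible at $D^*$ and $g(D^*-Y)\ge g(W/2)$, then
$$g(W)\ge g(D-Y)\ge g(D^*-Y)+g(W/2)\ge g(W).$$
Equality forces $D^*-Y=W/2$.

We claim that no economy with endowments uniformly close to $(X,W/2)$ has an equilibrium. Otherwise, take economies whose endowments converge uniformly to this pair, with aggregate endowments $D^\nu$, equilibrium kernels $\xi^\nu$, and bank payoffs $X^\nu$.

The logarithmic investor holds a multiple of $1/\xi^\nu$, so we may normalize $\xi^\nu=1/(D^\nu-X^\nu)$. By Lemma A.1, $X^\nu$ and $D^\nu-X^\nu$ are comonotonic. Thus, for almost every pair,
$$|X^\nu(\omega)-X^\nu(\omega')|\le|D^\nu(\omega)-D^\nu(\omega')|.$$
The oscillation of $X^\nu$ on each cell therefore tends to zero. Along a subsequence, $X^\nu$ converges uniformly to some $Y\in\mathcal A$ with $Y\le D^*$.

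The investor does at least as well as with its endowment, so $g(D^*-Y)\ge g(W/2)$. Hence $Y=X$, and $\xi^\nu\to2/W$ uniformly. By (B.4), the bank can afford the acceptable payoff $X'+\eta$ for large $\nu$. But
$$\mathbb E[u(X'+\eta)]>\mathbb E[u(X)]\ge\limsup_\nu\mathbb E[u(X^\nu)],$$
which contradicts optimality and proves the claim.

Within a small open ball around $(X,W/2)$, the pairs that are bounded away from zero and satisfy Assumption 3.1 form an open set. It contains $(X+\varepsilon,W/2)$ for small $\varepsilon>0$. □

### B.3 Proof of Proposition 4.4

We adapt the classical gross substitutes argument. Let $b_i=k_i\vee0$ for regulated agents and $b_i=0$ otherwise, so that $e_i>b_i$. By Lemma A.2, equilibrium payoffs have the form $X_i=b_i\vee I_i(\lambda_i\xi)$. The multipliers are finite because budgets bind.

Consider a second equilibrium, marked with primes. Rescale $\xi'$ so that $\lambda_i'\le\lambda_i$ for all $i$, with equality for some agent $l$.

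On $\{\xi'<\xi\}$, we have $X_i'\ge X_i$ for all $i$, strictly whenever $X_i>b_i$. Since $D>\sum_ib_i$, this contradicts market clearing. Hence $\xi'\ge\xi$.

In every state, the function
$$y\mapsto y\big(b_l\vee I_l(\lambda_ly)-e_l\big)=\max\{y(b_l-e_l),\ yI_l(\lambda_ly)-ye_l\}$$
is strictly decreasing. Its expectation is zero both at $y=\xi$ and at $y=\xi'$, so $\xi'=\xi$. Then $X_i'\ge X_i$ for all $i$, and market clearing gives equality. □

### B.4 Proof of Theorem 4.5

We choose the states, some constants, the bank, and the investors, in that order. We then find and compare the equilibria.

#### B.4.1 States

Since $\rho\ne\rho_{\rm wc}$, some bounded $Y$ has $-\rho(Y)>\operatorname{ess\,inf}Y$. Translate it so that $\operatorname{ess\,inf}Y<0<-\rho(Y)$. Put $\Omega_4=\{Y>0\}$ and $h=\|Y\|_\infty$. Then $0<\mathbb P(\Omega_4)<1$ and, by monotonicity,
$$\theta:=-\rho(h\mathbf 1_{\Omega_4})>0.$$
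Split the complement of $\Omega_4$ into three events $\Omega_1,\Omega_2,\Omega_3$ of positive probability. By Lemma A.3, it suffices to construct equilibria in $\mathbb R^4$. Products of vectors are taken coordinatewise.

#### B.4.2 Constants

For $c,\delta>0$, let
$$\pi=(2,\ 3,\ 2M+2,\ 2M+2+c).$$
Define probability vectors $w^1=p$ and $w^2\propto(\delta p_1,\delta p_2,p_3,p_4)$. Given numbers $a_1,a_2$, set
$$A_i=\sum_jw^i_j\pi_j,\qquad B_i=\sum_j\frac{w^i_j}{\pi_j},\qquad Q_i=\frac{1-a_iB_i}{A_i-a_i}.$$
We claim that $c,\delta,a_1,a_2$ can be chosen so that

$$\pi_1<a_1<A_1,\qquad A_2\vee\pi_3<a_2<\pi_4,\qquad\pi_4<\tfrac32(\pi_3-1),\qquad Q_1>Q_2.\tag{B.5}$$

First take $a_1=\pi_1$, $\delta=0$, and $a_2=(A_2+\pi_4)/2$. Then $Q_1$ is the average of the numbers $1/\pi_j$ with weights proportional to $p_j(\pi_j-\pi_1)$. As $c\downarrow0$, it tends to a limit greater than $1/\pi_3$, because $\pi_1<\pi_2<\pi_3$. On the other hand,
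$$Q_2=B_2+\frac{A_2B_2-1}{a_2-A_2}=B_2+\frac{2cp_4}{(p_3+p_4)\pi_3\pi_4}\longrightarrow\frac1{\pi_3}.$$
Fix a small $c$ and the corresponding $a_2$. Increasing $a_1$ and $\delta$ slightly then gives (B.5).

#### B.4.3 The bank

For $X\in\mathbb R^4$, let
$$\partial(X):=\{Z\in\mathbb R^4:\rho(X)-\rho(Y)\le\mathbb E[Z(Y-X)]\text{ for all }Y\in\mathbb R^4\}.$$
These sets are nonempty, compact, convex, and upper semicontinuous in $X$. On a dense set, $\rho$ is differentiable and $\partial(X)$ is a singleton (Rockafellar, 1970, Sections 23–25). By A1 and A2, every $Z\in\partial(X)$ has $Z\ge0$ and $\mathbb EZ=1$.

Let $L=2h\pi_4/(\theta\min_jp_j)$, which exceeds one because $\theta\le h$. Choose a point of differentiability $x$ in the nonempty open set
$$\{x:\ x_1>0,\quad x_{j+1}>Lx_j\ (j=1,2,3),\quad x_4<\theta/2\},$$
and write $\partial(x)=\{Z\}$.

Averaging $x$ over $\Omega_j\cup\Omega_{j+1}$ does not increase its risk, by (2.1). Using this average as $Y$ in the definition of $\partial(x)$ gives $Z_j\ge Z_{j+1}$. Using $Y=h\mathbf 1_{\Omega_4}$ gives $\theta-x_4\le hZ_4$. Therefore
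$$\frac1{\min_jp_j}\ge Z_1\ge Z_2\ge Z_3\ge Z_4\ge\frac\theta{2h}.$$

Define $m_j=Z_j/(\pi_j-1)$, so that $\pi m=m+Z$. Both $m$ and $\pi m$ are strictly decreasing in $j$, and $m_j/m_{j+1}\le L$.

The chords through the points $(\ln x_j,\ln m_j)$ thus have slopes in $(-1,0)$. These points lie on a smooth curve whose slope is in $[-1,0)$ and equals $-1$ outside a compact interval. Take this curve as the graph of $\ln u_0'$ against log wealth. We obtain a utility $u_0$ with relative risk aversion at most one and $u_0'(x)=m$.

#### B.4.4 The investors

For $i=1,2$, let $V_i=1/|A_i-a_i|$. Since $\pi_1<a_i<\pi_4$, there is a strictly positive $e_i\in\mathbb R^4$ with
$$\mathbb E[me_i]=V_i,\qquad\mathbb E[\pi me_i]=a_iV_i.$$

Investor 1 has logarithmic utility, so its expenditure shares are $w^1$ at all prices.

For investor 2, put $\lambda=(\delta p_1+\delta p_2+p_3+p_4)/V_2$. By (B.5),
$$a_2m_3<\tfrac32Z_3\le\tfrac32Z_2=\pi_2m_2.$$
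Hence there is a smooth nonincreasing function $\sigma$ that equals $1$ on $(0,\lambda m_3]$ and $\delta$ on $[\lambda\pi_2m_2/a_2,\infty)$. Define $u_2$ by $I_2(y)=\sigma(y)/y$. Its relative risk aversion is at most one.

Since $a_2>\pi_3>\pi_2$,
$$\sigma(\lambda m)=\sigma(\lambda\pi m/a_2)=(\delta,\delta,1,1).$$
The multipliers $\lambda$ and $\lambda/a_2$ therefore exhaust investor 2's budget at the kernels $m$ and $\pi m$, respectively. Its expenditure shares are $w^2$ at both.

Let $N(\xi)$ be the investors' total demand minus their total endowment. It is continuous and homogeneous of degree zero on $(0,\infty)^4$, and $\mathbb E[\xi N(\xi)]=0$. The expenditure shares give

$$\mathbb E[\pi m\,N(m)]=\sum_iV_i(A_i-a_i)=0,\qquad\mathbb E[m\,N(\pi m)]=\sum_iV_i(a_iB_i-1)=Q_2-Q_1<0.\tag{B.6}$$

This is the violation of the weak axiom.

For $t\ge0$, define
$$\xi(t)=m+tZ,\qquad z(t)=\mathbb E[Z\,N(\xi(t))].$$
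By (B.6), $z(0)=0$ and $z(1)=Q_1-Q_2>0$. By homogeneity, $z(t)\to\mathbb E[ZN(Z)]=0$ as $t\to\infty$. Put $s=z(1)/2$ and choose $0<t_1<1<t_2$ with $z(t_1)<s$ and $z(t_2)<s$.

The state-1 coordinate of $N$ satisfies

$$N_1(\xi(t))>N_1(m),\qquad t>0.\tag{B.7}$$

To see this, rescale $\xi(t)$ to agree with $m$ in state 1. It then exceeds $m$ in the other states, because $Z_j/m_j=\pi_j-1$ increases in $j$. An investor's net expenditure $\mathbb E[\xi(I_i(\ell\xi)-e_i)]$ is strictly decreasing in the multiplier $\ell$ and in each coordinate of $\xi$. Its multiplier therefore falls, and its demand in state 1 rises.

#### B.4.5 Three equilibria

For small $\varepsilon>0$, give investor $i$ the endowment $\varepsilon e_i$ and the utility $u_i(\cdot/\varepsilon)$. The investors' excess demand becomes $\varepsilon N$. Give the bank the utility $u_0$, the endowment $x$, and the level
$$k=-\rho(x)-\varepsilon s.$$
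This economy is GS and satisfies Assumption 3.1.

Choose a closed ball $K\subset\mathbb R^4$ around zero, independent of $\varepsilon$, such that for all $\zeta\in K$:

- $m+\zeta$ is strictly positive;
- $s-\mathbb E[ZN(\xi(t)+\zeta)]$ is positive at $t=0,t_1,t_2$ and negative at $t=1$.

For $(t,\zeta)\in[0,t_2]\times K$, define
$$X=x-\varepsilon N(\xi(t)+\zeta),\qquad\Delta=\frac{-\rho(X)-k}{\varepsilon},\qquad\Gamma=u_0'(X)+t\,\partial(X)-\xi(t).$$
As $\varepsilon\downarrow0$, differentiability at $x$ and upper semicontinuity give, uniformly in $(t,\zeta)$,

$$X\to x,\qquad\Delta\to s-\mathbb E[ZN(\xi(t)+\zeta)],\qquad\sup_{\gamma\in\Gamma}|\gamma|\to0.\tag{B.8}$$

For small $\varepsilon$, we thus have $X>0$ and $\Gamma\subset K$. Moreover, $\Delta$ is positive at $t=0,t_1,t_2$ and negative at $t=1$.

Let $J$ be one of $\{0\}$, $[t_1,1]$, and $[1,t_2]$, and let $P_J$ be the projection onto $J$. Apply Kakutani's theorem on $J\times K$ to
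$$(t,\zeta)\mapsto\{P_J(t\pm\Delta)\}\times\Gamma,$$
with the minus sign for $J=[1,t_2]$ and the plus sign otherwise. For $J=\{0\}$, a fixed point has $\Delta>0$. For the two intervals, the signs of $\Delta$ exclude the endpoints, so a fixed point has $\Delta=0$.

At any fixed point, $t\Delta=0$ and
$$\xi:=\xi(t)+\zeta=u_0'(X)+tZ'\quad\text{for some }Z'\in\partial(X).$$
Markets clear by the definition of $X$, and $\mathbb E[\xi X]=\mathbb E[\xi x]$. If $Y\in\mathbb R^4_+$ is acceptable and affordable, concavity gives
$$\mathbb E[u_0(Y)]-\mathbb E[u_0(X)]\le\mathbb E[\xi(Y-X)]-t\,\mathbb E[Z'(Y-X)]\le t\big(\rho(Y)-\rho(X)\big)\le0.$$
Each fixed point is therefore an equilibrium.

At $t=0$, acceptability of $Y$ was not used. This fixed point is thus a benchmark equilibrium, which is unique by Proposition 4.4. Since $\Delta>0$ there, assertion 1 follows.

#### B.4.6 Comparison

By (B.8), $\zeta=o(1)$ uniformly over all fixed points as $\varepsilon\downarrow0$. Those in the two intervals also satisfy $z(t)=s+o(1)$, so they stay away from $t=1$. At these fixed points,
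$$\frac{\xi_4/\xi_4^0}{\xi_1/\xi_1^0}=\frac{1+t(\pi_4-1)}{1+t}+o(1).$$
The leading term is strictly increasing in $t$ and is at least $\pi_4/2>M$ for $t\ge1$. The three equilibria are therefore distinct, and assertion 3 holds.

For small $\varepsilon$, the bank's worst state is state 1. By (B.7), uniformly for $t\in[t_1,t_2]$,
$$\frac{X_1-X_1^0}{\varepsilon}=N_1(m)-N_1(\xi(t))+o(1)<0.$$
Since $\mathbb E[mN(m)]=0$ and $\mathbb E[mN(\xi(t))]=-tz(t)$, we also have
$$\frac{\mathbb E[u_0(X)]-\mathbb E[u_0(X^0)]}{\varepsilon}=ts+o(1)>0.$$
This proves assertion 2.

Finally, fix $\varepsilon$ so small that $\Gamma$ lies in the interior of $K$ and these strict comparisons hold at all fixed points. The sign conditions and the inclusion $\Gamma\subset K$ persist under small changes in the endowments. The fixed-point sets are compact and upper semicontinuous in the endowments, so the comparisons persist as well. □

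### B.5 Proof of Theorem 5.2

A VaR limit says that $\mathbb P(X<k_i)\le\alpha_i$. It is vacuous if $k_i\le0$, so we treat such agents as unregulated.

We first show that an equilibrium kernel has no atoms. A VaR-regulated agent's payoff $X_i$ is optimal among affordable payoffs above the floor $k_i\mathbf 1_{\{X_i\ge k_i\}}$, since all of these are acceptable. By Lemma A.2, $X_i$ takes at most two values on any event $\{\xi=y\}$ of positive probability.

Every other agent's payoff is constant on such an event. Otherwise, averaging over the event would preserve cost and acceptability and raise expected utility. Thus $D$ takes finitely many values on $\{\xi=y\}$, contradicting the continuity of its distribution.

We can therefore write $\xi=q(U)$, with $U$ uniform on $(0,1)$ and $q$ strictly decreasing. By Lemma A.1, $X_i=G_{X_i}(U)$ for all $i$, so $\sum_iG_{X_i}=G_D$ on $(0,1)$. The function $G_D$ is continuous because the support of $D$ is an interval. As the summands are nondecreasing, each of them is continuous.

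Fix a VaR-regulated agent and apply Lemma A.2 with the floor $k_i\mathbf 1_{\{U\ge\alpha_i\}}$. For some $\lambda\in(0,\infty]$ and almost every $v\in(0,1)$,
$$G_{X_i}(v)=\begin{cases}I_i(\lambda q(v)),&v<\alpha_i,\\ k_i\vee I_i(\lambda q(v)),&v>\alpha_i.\end{cases}$$
Continuity at $\alpha_i$ gives
$$I_i(\lambda q(\alpha_i-))=G_{X_i}(\alpha_i)\ge k_i>0.$$
Hence $\lambda<\infty$ and $I_i(\lambda q(v))\ge k_i$ for $v>\alpha_i$. It follows that $X_i=I_i(\lambda\xi)$, the unconstrained optimum.

If all limits are VaR limits, every equilibrium is therefore a benchmark equilibrium. Conversely, a benchmark equilibrium that satisfies the limits remains an equilibrium when they are imposed. □
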